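# A Short Proof for a Cardinality Constrained Multicriteria Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of exactly $k$ out of $n$ items, each having a nonnegative real profit and two binary weights. Seipp, Ruzika, and Paquete proved that a local search finds all nondominated points, each with a compactly stored solution, in $\mathcal{O}(n+k^2)$ operations. We give a short proof of their theorem for the same algorithm: along each row of the weight grid, the search merges two sorted lists. A separate elementary argument recovers their results on supportedness and connectedness.

## 1 Introduction

Multicriteria knapsack problems may have exponentially many nondominated points. Seipp, Ruzika, and Paquete [8] identified the following tractable variant:

$$
\begin{aligned}
\max\ p(x) &= \sum_{i=1}^n p_i x_i\\
\min\ w^1(x) &= \sum_{i=1}^n w^1_i x_i\\
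\min\ w^2(x) &= \sum_{i=1}^n w^2_i x_i\\
\text{subject to } & \sum_{i=1}^n x_i = k,\quad x\in\{0,1\}^n.
\end{aligned}
\tag{CCMKP}
$$

Here $1\le k\le n$, and item $i$ has a real *profit* $p_i\ge 0$ and a *weight* $w_i=(w_i^1,w_i^2)\in\{0,1\}^2$. We regard a feasible solution as a set of $k$ items. We write $X$ for the set of feasible solutions and $Y$ for its image under $(p,w^1,w^2)$. The weight $w(x)=(w^1(x),w^2(x))$ of any $x\in X$ lies in the *weight grid* $\{0,\dots,k\}^2$, and the grid points arising in this way are the *feasible weights*. Weights are compared componentwise.

**Definition 1.** Let $x,z\in X$.

1. The solution $z$ *dominates* $x$ if $p(z)\ge p(x)$, $w(z)\le w(x)$, and their images differ. If no solution dominates $x$, then $x$ is *efficient* and its image is *nondominated*. A *minimal complete set* consists of exactly one efficient solution for each nondominated point.
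2. The solution $x$ is *viable* if no feasible solution of the same weight has a larger profit.
3. The solutions $x$ and $z$ are *neighbors* if they share exactly $k-1$ items. A subset of $X$ is *connected* if this relation makes it a connected graph.

The main theorem of [8, Theorem 18] states that a row-by-row local search computes a viable solution for every feasible weight, as well as a minimal complete set, in time $\mathcal{O}(n+k^2)$. Its proof rests on two exchange theorems which compare viable solutions of different weights [8, Theorems 8 and 9]. It also uses a tie-breaking rule and a separate analysis of rows containing infeasible weights [8, Lemmas 15 and 16]. The problem without the cardinality constraint is treated by Gorski, Paquete, and Pedrosa [6]. As reported in [5], the connectedness result of [8] also appears in Seipp's dissertation [7].

A second route to the theorem leads through matroids. Fixing $w^2$ gives a partition matroid whose elements are colored by $w^1$. Gabow and Tarjan [4, Theorem 3.1] showed that, in any two-colored matroid, a best swap turns an optimal basis for one color count into an optimal basis for the next. They also gave an algorithm for partition matroids. Gorski, Klamroth, and Sudhoff [5] use their sorted swap sequences for bicriteria problems with one binary objective.

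The proof given here needs neither the exchange theorems of [8] nor the theorem of [4]. The $k$ swaps of a row can be written down in advance, and their gains form two sorted lists which the algorithm merges. Ties and infeasible weights need no separate analysis. The ingredients are not new: the four item lists, the dummy items, and the algorithm come from [8], and the idea of a sorted swap sequence comes from [4]. Merging increments is the folklore method for the $(\max,+)$-convolution of two concave sequences (see [1] for the use of concavity in knapsack algorithms). Our contribution is the observation that this merge accounts for the whole search.

Section 2 proves the one lemma needed for the main theorem. Section 3 states the algorithm, proves the theorem, and then derives the remaining structural results of [8] independently of it. Section 4 concludes. Apart from textbook facts, the only result used without proof is that the $k$-th largest of $n$ numbers can be found in time $\mathcal{O}(n)$ [2].

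## 2 Structure of a Row of the Weight Grid

**Notation.** An item has *type* $O$, $R$, $U$, or $D$ if its weight is $(0,0)$, $(1,0)$, $(0,1)$, or $(1,1)$, respectively. Put $M\coloneqq 1+\sum_{i=1}^n p_i$. A type with fewer than $k$ items is filled up to $k$ items with *dummies* of that type and of profit $-M$. For each type $T$, let $T_1,\dots,T_k$ be $k$ most profitable items of this type, in order of non-increasing profit. A *packing* is any set of $k$ items, with dummies allowed.

**Observation 2.** The profit of a packing with $m$ dummies lies in the interval $[-mM,\,-mM+M)$. Of two packings with different numbers of dummies, the one with fewer dummies is therefore strictly more profitable. Moreover, a packing is feasible if and only if its profit is nonnegative.

Fix a row $b\in\{0,\dots,k\}$. For $0\le d\le b$ and $0\le r\le k-b$, consider the packing

$$
x^b(d,r)\coloneqq\{D_1,\dots,D_d\}\cup\{U_1,\dots,U_{b-d}\}\cup\{R_1,\dots,R_r\}\cup\{O_1,\dots,O_{k-b-r}\}
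$$

of weight $(d+r,b)$. Raising $d$ from $t-1$ to $t$ swaps a $U$-item for a $D$-item, and raising $r$ from $t-1$ to $t$ swaps an $O$-item for an $R$-item. The respective *gains* are

$$
\begin{aligned}
\alpha_t&\coloneqq p(D_t)-p(U_{b+1-t}), && t=1,\dots,b,\\
\beta_t&\coloneqq p(R_t)-p(O_{k-b+1-t}), && t=1,\dots,k-b,
\end{aligned}
$$

so that

$$
p\big(x^b(d,r)\big)=p\big(x^b(0,0)\big)+(\alpha_1+\dots+\alpha_d)+(\beta_1+\dots+\beta_r).
\tag{1}
$$

**Lemma 3.** *Start at $x^b(0,0)$ and move $k$ times from the current packing $x^b(d,r)$ to the more profitable of $x^b(d+1,r)$ and $x^b(d,r+1)$. If only one of them is defined, take it, and break ties arbitrarily. Then, for each $a\in\{0,\dots,k\}$, the packing reached after $a$ moves has maximum profit among all packings of weight $(a,b)$.*

*Proof.* Both sequences $\alpha$ and $\beta$ are non-increasing, since items enter in order of non-increasing profit and leave in order of non-decreasing profit. Each move takes the larger of the next unused terms of the two sequences, so the moves merge two sorted lists. Hence the first $a$ moves collect the $a$ largest of the $k$ gains.

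Now let $z$ be any packing of weight $(a,b)$, with $d$ items of type $D$ and $r$ items of type $R$. Then $d+r=a$, and $z$ has $b-d$ items of type $U$ and $k-b-r$ items of type $O$. The packing $x^b(d,r)$ takes the most profitable items of each type in these same numbers, so $p(z)\le p(x^b(d,r))$. By (1), the latter profit is $p(x^b(0,0))$ plus the sum of some $a$ gains, and this sum is at most the sum of the $a$ largest gains. □

**Example 4.** Take the instance of [8, Example 12], with $k=3$ and profits $O=[2]$, $R=[6,5,4]$, $U=[3]$, $D=[10]$. Here $M=31$. Row $b=1$ starts at $\{U_1,O_1,O_2\}$, where $O_2$ is a dummy. The gains are $\alpha=(7)$ and $\beta=(37,3)$, and they merge to $37,7,3$. The profits along the row are thus $-26,11,18,21$. The weight $(0,1)$ is infeasible, and the other three values are the profits of viable solutions. ◁

## 3 The Algorithm and Its Analysis

### 3.1 Local Search by Rows

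Algorithm 1 performs the moves of Lemma 3 in every row and filters the results as it goes. In row $b$, we put $\alpha_{b+1}\coloneqq\beta_{k-b+1}\coloneqq-\infty$ to mark an exhausted list.

---

**Algorithm 1** The local search of [8]

**Input:** An instance of (CCMKP).
**Output:** Packings $x_{a,b}$ for all grid points, and a minimal complete set $L$.

1. build the four sorted lists $O,R,U,D$ of length $k$
2. set $L\coloneqq\emptyset$ and $val_{i,-1}\coloneqq val_{-1,i}\coloneqq-\infty$ for $i=0,\dots,k$
3. **for** $b=0,\dots,k$ **do**
4. &emsp; set $d\coloneqq 0$ and $r\coloneqq 0$
5. &emsp; **for** $a=0,\dots,k$ **do**
6. &emsp;&emsp; **if** $a>0$ **then** increase $d$ by one in case $\alpha_{d+1}\ge\beta_{r+1}$, and $r$ by one in case $\alpha_{d+1}<\beta_{r+1}$
7. &emsp;&emsp; set $x_{a,b}\coloneqq x^b(d,r)$
8. &emsp;&emsp; set $q\coloneqq p(x_{a,b})$ if $x_{a,b}$ is feasible, and $q\coloneqq-\infty$ otherwise
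9. &emsp;&emsp; set $s\coloneqq\max(val_{a-1,b},\,val_{a,b-1})$ and $val_{a,b}\coloneqq\max(q,s)$
10. &emsp;&emsp; **if** $q>s$ **then** add $x_{a,b}$ to $L$
11. &emsp; **end for**
12. **end for**

---

**Remark 5.** Algorithm 1 makes exactly the moves of [8, Algorithm 2]. There, dummies have profit $-1$, and the two candidate swaps are ranked first by fewer dummies, then by larger profit, and then by more $D$-items. For equal numbers of dummies, the dummy profit cancels from the comparison. By Observation 2, the first two criteria together thus amount to a larger profit in our sense. The third is the tie rule of line 6. The dominance filter is also the same. ◁

As in [8], arithmetic operations and comparisons take unit time, and a solution is stored by its item counts with respect to the sorted lists. The triple $(b,d,r)$ suffices for this.

**Theorem 6** ([8, Theorem 18])**.** *For every instance of (CCMKP), Algorithm 1 finds a viable solution $x_{a,b}$ for each feasible weight $(a,b)$ and returns a minimal complete set $L$ of efficient solutions. With solutions stored by their item counts, it runs in time $\mathcal{O}(n+k^2)$.*

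*Proof.* Let $p_{a,b}$ be the largest profit of a feasible solution of weight $(a,b)$, or $-\infty$ if there is none. By Lemma 3, $x_{a,b}$ is a most profitable packing of weight $(a,b)$. By Observation 2, it is feasible, and hence viable, whenever $(a,b)$ is a feasible weight. Thus $q=p_{a,b}$ in line 8.

By induction, $val_{a,b}$ is the maximum of $p_{i,j}$ over all $(i,j)\le(a,b)$, and $s$ is the same maximum with $(a,b)$ left out. A viable solution of weight $(a,b)$ is therefore efficient exactly when $q>s$. Every efficient solution is viable, and viable solutions of equal weight have equal images. So $L$ is a minimal complete set.

Line 1 takes time $\mathcal{O}(n+k\log k)$: for each type, select $k$ most profitable items by [2] and sort them. In each row, the first profit is computed in time $\mathcal{O}(k)$. Each later profit is obtained by adding one gain, and all other operations take constant time per grid point. The same holds for the dummy counter kept in [8]. The total is $\mathcal{O}(n+k^2)$. □

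Since Lemma 3 allows arbitrary ties, the theorem holds for every tie rule in line 6. As noted in [8], the bound is optimal in the sense that the input has to be read and the output can have size $(k+1)^2$.

**Example 7** ([8, Example 19])**.** Take $k$ items of each type, with $p_i=w_i^1+w_i^2$. No dummies are needed, so every grid point is a feasible weight, and $p_{a,b}=a+b$. All $(k+1)^2$ points $(a+b,a,b)$ are nondominated. ◁

### 3.2 Supportedness and Connectedness

The proof of the main theorem is complete. We now recover the additional results of [8, Section 3.4]. From here on, we work with all $n$ original items and without dummies. For $\lambda,\mu\in\mathbb{R}$, let $X(\lambda,\mu)$ be the set of maximizers of $p-\lambda w^1-\mu w^2$ over $X$. A solution is *supported* if it lies in $X(\lambda,\mu)$ for some $\lambda,\mu>0$. Where [8] uses total unimodularity, we construct the multipliers directly.

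**Definition 8.** A *threshold vector* of $x\in X$ is a vector $\tau=(\tau_O,\tau_R,\tau_U,\tau_D)\in\mathbb{R}^4$ such that, for every type $T$, each $T$-item in $x$ has profit at least $\tau_T$ and each $T$-item outside $x$ has profit at most $\tau_T$. It is *monotone* if $\tau_O\le\tau_R\le\tau_D$ and $\tau_O\le\tau_U\le\tau_D$.

**Lemma 9.** *Allow arbitrary real profits, and let $x$ be viable. If $x$ has a threshold vector, then $x\in X(\lambda,\mu)$ for some $\lambda,\mu\in\mathbb{R}$. If it has a monotone one, then we can take $\lambda,\mu\ge0$.*

*Proof.* Let $C$ be the nonempty polyhedron of all threshold vectors of $x$, or of all monotone ones for the second claim. Put

$$\Delta(\tau)\coloneqq\tau_O+\tau_D-\tau_R-\tau_U .$$

The linear image $\Delta(C)$ is a closed interval, so some $\tau\in C$ minimizes $|\Delta|$. We show that $\Delta(\tau)=0$.

*Case 1: $\Delta(\tau)<0$.* Slightly raising $\tau_O$ or $\tau_D$, or slightly lowering $\tau_R$ or $\tau_U$, would decrease $|\Delta|$. Each of these four changes must therefore be blocked by a tight inequality of $C$. Among the monotonicity conditions, only $\tau_O\le\tau_R$ and $\tau_O\le\tau_U$ could block one of them. Neither is tight, because equality in either gives $\Delta(\tau)\ge0$ for monotone $\tau$. Hence $\tau_O$ and $\tau_D$ are the profits of an $O$-item and a $D$-item in $x$, while $\tau_R$ and $\tau_U$ are the profits of an $R$-item and a $U$-item outside $x$. Exchanging the two pairs preserves the weight and raises the profit by $|\Delta(\tau)|$. This contradicts viability.

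*Case 2: $\Delta(\tau)>0$.* Reverse the four changes. The relevant monotonicity conditions are now $\tau_R\le\tau_D$ and $\tau_U\le\tau_D$, and equality in either gives $\Delta(\tau)\le0$ for monotone $\tau$. The thresholds are thus attained by an $R$-item and a $U$-item in $x$ and by an $O$-item and a $D$-item outside $x$. Exchanging them gives the same contradiction.

Now put $\lambda\coloneqq\tau_R-\tau_O$ and $\mu\coloneqq\tau_U-\tau_O$. Both are nonnegative if $\tau$ is monotone. As $\Delta(\tau)=0$, the threshold for the type of item $i$ equals $\tau_O+\lambda w_i^1+\mu w_i^2$. So $p_i-\lambda w_i^1-\mu w_i^2$ is at least $\tau_O$ for $i\in x$ and at most $\tau_O$ for $i\notin x$. Therefore $x\in X(\lambda,\mu)$. □

**Theorem 10.** *Let $x$ be a feasible solution of (CCMKP).*

*(i) It is viable if and only if $x\in X(\lambda,\mu)$ for some $\lambda,\mu\in\mathbb{R}$.*

*(ii) It is efficient if and only if $x\in X(\lambda,\mu)$ for some $\lambda,\mu>0$.*

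*Proof.* A more profitable solution of the same weight has a larger value of $p-\lambda w^1-\mu w^2$. For $\lambda,\mu>0$, so does a dominating solution. This proves sufficiency in both parts, and we turn to necessity.

For (i): If $x$ is viable, then $p_j\le p_i$ whenever $i\in x$ and $j\notin x$ have the same type. So $x$ has a threshold vector, and Lemma 9 applies.

For (ii): Let $x$ be efficient, and consider the pairs $i\in x$, $j\notin x$ with $w_j\le w_i$. Replacing $i$ by $j$ cannot give a dominating solution, so $p_j\le p_i$, with strict inequality if $w_j\ne w_i$. For small $\varepsilon>0$, the profits $p_i'\coloneqq p_i-\varepsilon(w_i^1+w_i^2)$ therefore satisfy $p_j'\le p_i'$ for all these pairs. The solution $x$ is viable for $p$, and hence for $p'$. For a type $T$ with weight $w_T$, set

$$
\tau_T\coloneqq\max\Big(\big\{\min_{i} p'_i\big\}\cup\big\{p'_j : j\notin x,\ w_j\le w_T\big\}\Big).
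$$

This is a monotone threshold vector of $x$ for $p'$. Lemma 9, applied to $p'$, gives $\lambda,\mu\ge0$ with $x\in X(\lambda+\varepsilon,\mu+\varepsilon)$. □

A point of $Y$ which maximizes a nonzero linear function lies on the boundary of $\operatorname{conv}(Y)$. This yields Theorem 22 and Corollary 23 of [8].

**Corollary 11.** *The images of viable solutions lie on the boundary of $\operatorname{conv}(Y)$, and every efficient solution is supported.*

Finally, we obtain Theorem 21 and Corollary 24 of [8]. Ehrgott [3] proved that the supported bases of any matroid are connected. In our setting, a standard parametric argument handles viable and efficient solutions together.

**Corollary 12.** *The set of viable solutions and the set of efficient solutions of (CCMKP) are both connected.*

*Proof.* By Theorem 10, each of these sets is the union of the sets $X(\lambda,\mu)$ over a convex set $\Lambda$, namely the plane or the open positive quadrant. A single set $X(\lambda,\mu)$ consists of all choices of $k$ items with largest values $p_i-\lambda w_i^1-\mu w_i^2$. These choices differ only in items tied for the $k$-th place, which can be swapped one at a time. So $X(\lambda,\mu)$ is connected.

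Suppose that the union splits into two nonempty parts with no pair of neighbors between them. Then each $X(\lambda,\mu)$ with $(\lambda,\mu)\in\Lambda$ meets exactly one part, and this splits $\Lambda$ into two nonempty sets. Both are closed in $\Lambda$, because $X$ is finite and each condition $x\in X(\lambda,\mu)$ is a system of weak linear inequalities in $(\lambda,\mu)$. A convex set admits no such partition. □

## 4 Conclusion

We have reproved the theorem of Seipp, Ruzika, and Paquete for their own algorithm and for all instances of (CCMKP). In each row of the weight grid, the profit of a candidate solution is a constant plus the sums of initial segments of two sorted lists, and the local search merges these lists. Dummy items of sufficiently low profit make the same argument cover infeasible weights. The proof also shows that the preference for $D$-items in ties is not needed for the row-by-row search.

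The argument relies on there being only two binary weights. Once $w^2$ is fixed, the items fall into two groups, and a prescribed number must be chosen from each. With three binary weights, fixing two of them no longer determines the corresponding numbers, and we make no claim about that case.
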